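\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Sep}{\mathrm{Regret}^{\mathrm{sep}}}

\title{A Short Regret Analysis for Repeated First-Price Auctions\\ with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Wang, Li, Zhang, Huang and Deng (2022) proposed a dynamic programming bidder for repeated first-price auctions with a budget $B$, a discount factor $\lambda$ and an unknown horizon $T$. They stated regret bounds of $\widetilde O(\sqrt T)$ under full feedback and $\widetilde O(T^{7/12})$ under censored feedback. We give a short analysis built on the fact that the budget never increases. Under full feedback it bounds the regret of their algorithm by $13\sqrt T/(1-\lambda)$, saving a logarithmic factor and a factor $1/(1-\lambda)$. Under censored feedback, with an elementary confidence band in place of their survival estimator, it gives $O(\sqrt T\ln^2T/(1-\lambda))$. The budget and the distributions are arbitrary. As in the original proofs, the benchmark bids from the learner's current budget. If it spends a separate budget instead, no horizon-free algorithm has sublinear worst-case regret, but a different bidding rule recovers $\widetilde O(\sqrt T)$ for $\sqrt T\le B\le T$.
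\end{abstract}

\section{Introduction}
Much of online advertising is now sold by first-price auction. An advertiser in this market has to learn what her competitors bid while paying for every win out of one budget. \citet{ai} studied a natural strategy for her: estimate the unknown distributions, solve a discounted dynamic program for the estimates, and bid as it recommends. Their main result is that this strategy has regret $\widetilde O(\sqrt T)$ when all bids are revealed (their Theorems 3.5 and 3.6). They extend it to censored feedback with regret $\widetilde O(T^{7/12})$ (their Theorem 3.11).

The strategy is simpler than its analysis. The full-feedback proof uses four backward inductions, two auxiliary regrets, a union bound over rounds, and a second pass for the value distribution. The censored proof adds Cox regression, a functional central limit theorem and a rate of convergence for it. This leads us to ask:
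\begin{center}
\itshape Does the structure of a budget give a direct proof that this bidder has no regret?
\end{center}

\paragraph{Challenges and contributions}
There are two difficulties. The first is that a winner learns nothing about how prices are distributed below her bid, so an estimate from censored data need not be accurate everywhere. We will need accuracy only at the bids actually placed, and optimism elsewhere.

The second is that the program optimizes discounted utility, whereas regret adds up undiscounted utility. Here it matters whose budget the benchmark uses. The proofs of \citet{ai} evaluate the benchmark's bid at the learner's remaining budget. Their definition can also be read as giving the benchmark a separate budget, but on that reading the theorem is false.

\begin{example}\label{exa}
Let every value be $1$, and let $B=T/4$. The highest competing bid is $1/4$ with probability $2/3$ and $1/2$ otherwise. The bids $1/4$ and $1/2$ both earn $1/2$ in expectation, and the optimal strategy can afford the cheaper one in all $T$ rounds. Sampling noise makes the learner choose the dearer one half of the time on average. With constant probability she runs out early, and she earns $\Omega(T)$ less. Appendix~\ref{app:neg} gives the details.
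\end{example}

We therefore prove the theorem in the sense used by its original proof, and then treat the other reading.
\begin{itemize}
\item For full feedback we prove Theorems 3.5 and 3.6 of \citet{ai}, for the same algorithm and with better explicit bounds (Theorem~\ref{thm:full}). The proof consists of a one-round inequality, a telescoping sum and the Dvoretzky--Kiefer--Wolfowitz inequality. All of it is in Appendix~\ref{app:full}.
\item For censored feedback the same argument gives $\widetilde O(\sqrt T)$ (Theorem~\ref{thm:cens}). The one new ingredient is a confidence band obtained from a binomial tail bound. We keep the dynamic program but replace the estimator, and we make no claim about the original estimator.
\item For separate budgets we prove an impossibility result and give a repaired algorithm (Section~\ref{sec:sep}). The first two results do not depend on this part.
\end{itemize}

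\subsection{Related Work}
\paragraph{Repeated auctions with budgets}
The model and Algorithm~\ref{alg:full} are due to \citet{ai}, whose analysis is the only earlier one we know for this setting. \citet{amin} had combined dynamic programming with censored estimation for second-price auctions. \citet{wang} obtain $\widetilde O(\sqrt T)$ regret in first-price auctions by dual gradient descent; see \citet{wangjiang} and \citet{fu} for non-stationary and contextual versions. The benchmark of \citet{wang} is the undiscounted optimum with a separate budget, which is more demanding. However, they need to know $T$, they take $B=\rho T$, and under censoring they assume a value density bounded above and below. Their theorems do not imply those considered here.

\paragraph{Repeated first-price auctions without budgets}
\citet{han} obtain $\widetilde O(\sqrt T)$ regret under censored feedback. We borrow two of their ideas. One is to estimate a tail probability as a sum over intervals with different sample sizes. The other, used in Section~\ref{sec:sep}, is to place the lowest bid not yet ruled out. They handle the dependence between samples with a master algorithm. We use a union bound over intervals, on a grid of observed prices.

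\paragraph{Discounting and unknown horizons}
Our intermediate quantity $A$ is the $\gamma$-regret of \citet{liusu}. The comparison of true and estimated values inside Lemma~\ref{lem:round} is the standard simulation argument \citep{kearns}, which \citet{ai} also use. Proposition~\ref{prop:neg} is in the spirit of the impossibility result of \citet{bkk} for resource allocation with an unknown horizon.

\section{Preliminaries}
\paragraph{Auction mechanism}
The buyer starts with $B_1=B$ and does not know $T$. In round $t$ she sees a value $v_t\sim G$ and bids $b_t\le B_t$ against the highest competing bid $m_t\sim F$, which we call the price. Values, prices and bids lie in $[0,1]$. All values and prices are independent, and the distribution functions $F,G$ are arbitrary. She earns $r_t=(v_t-b_t)\one_{\{b_t\ge m_t\}}$ and is left with $B_{t+1}=B_t-b_t\one_{\{b_t\ge m_t\}}$. She then observes $m_t$ under \emph{full feedback}, and $o_t=\max\{b_t,m_t\}$ under \emph{censored feedback}.

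The expected utility of a bid is $R(v,b)=(v-b)F(b)$. For $b>c$ we have $R(v,b)\le(v-c)F(b)$, so the cost of capping a bid at $c\ge0$ satisfies
\begin{equation}\label{eq:cap}
R(v,b)-R(v,\min\{b,c\})\le (F(b)-F(c))^+ .
\end{equation}
We write $\E_t$ for expectation given rounds $1,\dots,t-1$, and $\|\cdot\|$ for the supremum norm.

\paragraph{Buyer's target and regret}
Fix $\lambda\in(0,1)$ and put $H=1/(1-\lambda)$, so that $1+\lambda H=H$. The benchmark $\pi^*$ knows $F$ and $G$ and maximizes $\E\sum_t\lambda^{t-1}r_t$. Its horizon may be $T$ or infinite. Following Equation (1) of \citet{ai}, let
\begin{equation}\label{eq:regret}
\Reg=\E\sum_{t=1}^T\bigl(R(v_t,b_t^*)-R(v_t,b_t)\bigr).
\end{equation}
Here $b_t^*$ is the bid of $\pi^*$ in round $t$ at value $v_t$ and budget $B_t$, as in their Appendix A.3. We write $\Sep$ for the same expression when $\pi^*$ starts from $B$ and follows its own budget. Every summand is at most $1$, since $v-1\le R(v,b)\le v$.

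\citet{ai} stop the buyer when $B_t=0$. We let her go on bidding $0$, which leaves $\Reg$ unchanged. The results on $\Sep$ hold under either convention.

\section{Bidding Algorithm and Analysis}
We begin with full feedback, stating the two main lemmas for arbitrary estimates so that they also cover censored feedback. Proofs are in the appendices.

\subsection{Full Feedback}\label{sec:full}
For a bounded nondecreasing function $U$ of the budget, the Bellman operator can be written as
\begin{equation}\label{eq:bellman}
\begin{aligned}
(\mathcal TU)(x)&=\lambda U(x)+\E_{v\sim G}\,h_U(x,v),\\
h_U(x,v)&=\sup_{0\le b\le \min\{1,x\}}F(b)\bigl[v-b-\lambda\bigl(U(x)-U(x-b)\bigr)\bigr].
\end{aligned}
\end{equation}
For each bid, $U(x-b)$ and $U(x)$ enter $\mathcal TU$ with the nonnegative weights $\lambda F(b)$ and $\lambda(1-F(b))$. Hence $\mathcal T$ preserves order, maps nondecreasing functions to nondecreasing functions, and satisfies $\mathcal T(U+c)=\mathcal TU+\lambda c$ for constants $c$. Its fixed point $V$, the infinite-horizon value function, is nondecreasing with $0\le V\le H$.

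Define $\hat{\mathcal T}$ and $\hat h_U$ in the same way from a function $\hat F\colon[0,1]\to[0,1]$ and a distribution $\hat G$. The operator $\hat{\mathcal T}$ has the same three properties. Let $U_j=\hat{\mathcal T}^j0$, and let $k_t$ be the least integer with $H\lambda^{k_t}<1/\sqrt t$. A \emph{planned bid} for $(\hat F,\hat G)$ in round $t$ is a bid attaining $\hat h_U(B_t,v_t)$ for $U=U_{k_t-1}$. In these terms, Algorithm~\ref{alg:full} is the algorithm of \citet{ai} with $C_1=1$.\footnote{Our $k_t$ is their $t_0-t$. Any greater depth works as well, and another constant $C_1$ only multiplies the last term of Lemma~\ref{lem:round} by $C_1$. The bracket in \eqref{eq:bellman} decreases in $b$, so for a right-continuous step function $\hat F$ the lowest planned bid exists and is $0$ or a jump point.}

\begin{algorithm}[htbp]
\caption{Full feedback \citep{ai}}\label{alg:full}
\begin{algorithmic}[1]
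\For{$t=1,2,\dots$}
\State Let $\hat F_t,\hat G_t$ be the empirical distributions of past prices and values (uniform if $t=1$)
\State If $G$ is known, set $\hat G_t\gets G$
\State Observe $v_t$, place any planned bid for $(\hat F_t,\hat G_t)$, and observe $m_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis of regret}
The only outside result we need is the following \citep{dkw,massart}.

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz]\label{lem:dkw}
The empirical distribution function $F_n$ of $n$ independent samples from $F$ satisfies $\Pr(\|F_n-F\|>c)\le2e^{-2nc^2}$ for all $c>0$. By integration, $\E\|F_n-F\|^2\le1/n$.
\end{lemma}

We compare the buyer's utility with the value per round of her current budget:
\[
A=\E\sum_{t=1}^T\bigl((1-\lambda)V(B_t)-r_t\bigr).
\]
In a general Markov decision process, a good policy may earn little now in order to reach a better state. A bidder can never reach a better state. Her plan must therefore earn at least a $1-\lambda$ fraction of its value at once, and $A$ can be bounded one round at a time.

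\begin{lemma}\label{lem:round}
Let $\hat F_t$ and $\hat G_t$ be determined before round $t$, and let $b_t$ be a planned bid for them. Then
\[
(1-\lambda)V(B_t)-\E_tr_t\le\|(F-\hat F_t)^+\|+\E_t|\hat F_t(b_t)-F(b_t)|+2\|\hat G_t-G\|+\frac1{H\sqrt t}.
\]
\end{lemma}

To pass from $A$ to regret we use the same monotonicity again: the budget falls past each quantile of $F$ at most once.

\begin{lemma}\label{lem:tel}
Every bidding strategy satisfies $\Reg\le HA+2H\sqrt T+H^2$. This holds for any non-anticipating comparison bids $b_t^*\le B_t$, optimal or not.
\end{lemma}

The three lemmas give the main theorem.

\begin{theorem}\label{thm:full}
For all $F,G,B,T$ and $\lambda$, Algorithm~\ref{alg:full} satisfies
\[
\Reg\le\begin{cases}(6H+2)\sqrt T+H^2&\text{if $G$ is known,}\\ (10H+2)\sqrt T+H^2&\text{if $G$ is unknown.}\end{cases}
\]
In both cases $\Reg\le13\sqrt T/(1-\lambda)$.
\end{theorem}

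This implies the explicit bounds in Theorems 3.5 and 3.6 of \citet{ai}. For $T\ge16$ those bounds exceed $(7(1+\lambda)H^2+4)\sqrt T$ and $(11(1+\lambda)H^2+4)\sqrt T$ respectively, and for $T<16$ they exceed $T$.

\begin{remark}
The original proof goes through $R_2=\E\sum_{t\le T}\bigl(V(B_t)-\sum_{s=t}^T\lambda^{s-t}r_s\bigr)$. Exchanging the sums gives $R_2\le HA+H^2$, so the two displayed bounds hold for $R_2$ too. Lemma A.5 of \citet{ai} passes from $R_2$ to regret by treating the values $V(B_t)$ as discounted tails of a single reward sequence, although $\pi^*$ restarts at each $B_t$. Lemma~\ref{lem:tel} replaces that step.
\end{remark}

\subsection{Censored Feedback}\label{sec:cens}
Lemma~\ref{lem:round} charges for an overestimate of $F$ only at the bid that is placed. We therefore plan with an upper confidence bound.

\paragraph{Estimation procedure}
In rounds $1,4,9,\dots$ the buyer bids $0$ and so sees the price. Call these rounds \emph{probes} and the others \emph{ordinary}. In an ordinary round $t$, the grid $\mathcal X_t$ consists of $0$, $1$ and the prices seen in earlier probes. Let $\lfloor b\rfloor$ be the largest grid point not above $b$.

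Let $S_t(x)$ be the set of ordinary rounds $s<t$ with $b_s\le x$, and put $n_t(x)=1+|S_t(x)|$. Let $\hat p_t(x,y)$ be the fraction of rounds in $S_t(x)$ with $x<m_s\le y$, or $0$ if $S_t(x)$ is empty. The buyer can compute it, because in these rounds $x<m_s\le y$ is equivalent to $x<o_s\le y$.

Fix $\delta\in(0,1]$ and put $L_t=8\ln(2t/\delta)$. A distribution function $f$ on $[0,1]$ is \emph{plausible} if
\begin{equation}\label{eq:plausible}
\Bigl|\sqrt{f(y)-f(x)}-\sqrt{\hat p_t(x,y)}\Bigr|\le\sqrt{L_t/n_t(x)}\qquad\text{for all $x<y$ in $\mathcal X_t$.}
\end{equation}
These are linear constraints on the values of $f$ on the grid. With $f$ ranging over plausible functions, set
\[
\underline F_t(b)=\min_ff(\lfloor b\rfloor),\qquad
\overline F_t(b)=\min\Bigl\{1,\ \max_ff(\lfloor b\rfloor)+L_t/\sqrt t\Bigr\}.
\]
If no function is plausible, set both equal to $1$.

\begin{algorithm}[htbp]
\caption{Censored feedback}\label{alg:cens}
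\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Observe $v_t$, and let $\hat G_t$ be as in Algorithm~\ref{alg:full}
\State In a probe bid $0$; otherwise place the lowest planned bid for $(\overline F_t,\hat G_t)$, using $\delta=1$
\State Observe $o_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis of regret}
We use Chernoff's bound in the form given by \citet{okamoto}.

\begin{lemma}[Okamoto]\label{lem:oka}
The mean $\hat p$ of $j$ independent Bernoulli$(p)$ variables satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>c)\le2e^{-jc^2}$ for all $c>0$.
\end{lemma}

It shows that the band is valid, and that on average it is narrow at and above the buyer's bids.

\begin{lemma}\label{lem:band}
Consider any strategy that bids $0$ in probes and bids in $\mathcal X_t$ in each ordinary round $t$. For each ordinary $t$ there is an event $\mathcal E_t$, of probability at least $1-\delta/(2t^2)$, on which $\underline F_t\le F\le\overline F_t$. Moreover, the widths $w_t=\max_{b\ge b_t}(\overline F_t(b)-\underline F_t(b))$ satisfy, on every sample path,
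\[
\sum_{\text{ordinary }t\le T}w_t\one_{\mathcal E_t}=O\bigl(L_T\sqrt T\ln(2T)\bigr).
\]
\end{lemma}

Substituting this into Lemmas~\ref{lem:round} and~\ref{lem:tel} lowers the exponent $7/12$ to $1/2$.

\begin{theorem}\label{thm:cens}
For all $F,G,B,T$ and $\lambda$, Algorithm~\ref{alg:cens} satisfies $\Reg=O\bigl(H\sqrt T\ln^2(2T)\bigr)$, with an absolute implied constant.
\end{theorem}

\subsection{Separate Budgets}\label{sec:sep}
Unlike $\Reg$, the quantity $\Sep$ charges the buyer for having less money left than $\pi^*$. No algorithm can control it in the generality of Theorem~\ref{thm:full}.

\begin{proposition}\label{prop:neg}
For every $\lambda$ and every algorithm that is not told $T$, the worst-case regret $\sup_{B,F}\Sep$ is not $o(T)$. This holds even with full feedback and all values equal to $1$.
\end{proposition}

The bound returns if we allow a small probability of failure. The remedy for Example~\ref{exa} is to settle near-ties in favor of the cheaper bid, and to keep a reserve. The \emph{thrifty rule} bids $0$ in probes. In an ordinary round it sets $c_t=\min\{v_t,B_t/3\}$ and places the lowest bid $b\le c_t$ with
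\begin{equation}\label{eq:test}
(v_t-b)\overline F_t(b)\ge\max_{0\le b'\le c_t}(v_t-b')\underline F_t(b')-H/\sqrt t .
\end{equation}

\begin{theorem}\label{thm:sep}
For all $F,G,B,T,\lambda$ and $\delta$, the thrifty rule satisfies $\Sep\le\delta T+\widetilde O(H\sqrt T)$ under censored feedback. Here $\widetilde O$ hides powers of $\ln(2HT/\delta)$.
\end{theorem}

The choice $\delta=1/B$ needs no knowledge of $T$, and it gives $\Sep=\widetilde O(H\sqrt T)$ whenever $\sqrt T\le B\le T$. This range contains all the budgets that \citet{ai} describe as meaningful and non-trivial.

\section{Discussion and Conclusion}
The main proof uses the monotonicity of the budget twice. It reduces the analysis of the dynamic program to one round, and it limits how often the set of affordable bids changes appreciably. Unknown values and censored prices then enter only as error terms in Lemma~\ref{lem:round}.

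Two questions remain open here. We have not determined the best dependence on $H$. We also do not know whether the survival estimator used by \citet{ai}, which comes with no deliberate exploration, achieves their stated rate for $\Reg$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:full}}\label{app:full}

\subsection{Proof of Lemma~\ref{lem:round}}
Put $\alpha=\|(F-\hat F_t)^+\|$, $\gamma=\|\hat G_t-G\|$ and $k=k_t$. For nondecreasing $U$, the bracket in \eqref{eq:bellman} is at most $v-b\le1$ and is nonnegative at $b=0$. So only bids whose bracket lies in $[0,1]$ matter for the supremum, and $h_U\le\hat h_U+\alpha$. Also $\hat h_U(x,\cdot)$ is nondecreasing with values in $[0,1]$. Integrating over its level sets gives
\begin{equation}\label{eq:G}
\bigl|\E_{v\sim G}\,\hat h_U(x,v)-\E_{v\sim\hat G_t}\hat h_U(x,v)\bigr|\le\gamma .
\end{equation}
Hence $V=\mathcal TV\le\hat{\mathcal T}V+\alpha+\gamma$. Iterating this $k$ times from $V\le H$ gives $V\le U_k+H(\alpha+\gamma+\lambda^k)$.

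Now let $U=U_{k-1}$. Since $U_0\le U_1$ and $\hat{\mathcal T}$ preserves order, $U\le U_k$. Therefore
\[
(1-\lambda)V(B_t)-(\alpha+\gamma+\lambda^k)\le U_k(B_t)-\lambda U(B_t)=\E_{v\sim\hat G_t}\hat h_U(B_t,v)\le\gamma+\E_t\hat h_U(B_t,v_t).
\]
Finally, $b_t$ attains the supremum, so
\[
\hat h_U(B_t,v_t)\le\hat F_t(b_t)(v_t-b_t)\le R(v_t,b_t)+|\hat F_t(b_t)-F(b_t)|.
\]
The lemma follows because $\E_tR(v_t,b_t)=\E_tr_t$ and $\lambda^k\le1/(H\sqrt t)$. \qed

\subsection{Proof of Lemma~\ref{lem:tel}}
Let $N=\lceil\sqrt T/H\rceil$, and consider the quantiles $\min\{x\ge0:F(x)\ge j/N\}$ for $0\le j<N$. Let $q_t$ be the largest of them that is at most $B_t$. Then $F(B_t)-F(q_t)\le1/N$, and $q_t$ changes at most $N-1$ times. Put $W_t=V(B_t-q_t)$. We apply $V=\mathcal TV$ twice, each time with a particular bid in place of the supremum.

First, at budget $B_t$, bid $\min\{b_t^*,q_t\}$. This costs at most $q_t$, so \eqref{eq:cap} gives
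\begin{equation}\label{eq:one}
V(B_t)\ge\E_tR(v_t,b_t^*)-1/N+\lambda W_t .
\end{equation}
Second, at budget $B_t-q_t$, bid $b_t$ if it is affordable and $0$ otherwise. Let $Y\ge0$ be the resulting utility plus $\lambda$ times the value $V$ of the resulting budget, so that $W_t\ge\E_tY$. Suppose $q_{t+1}=q_t$. Then either $b_t$ was affordable, or it lost the auction. In both cases $Y\ge r_t+\lambda W_{t+1}$. Since always $r_t+\lambda W_{t+1}\le H$, we get
\begin{equation}\label{eq:two}
W_t\ge\E_t\bigl[r_t+\lambda W_{t+1}-H\one_{\{q_{t+1}\ne q_t\}}\bigr].
\end{equation}
Sum \eqref{eq:two} over $t\le T$ and use $W_1-W_{T+1}\le H$ to obtain $(1-\lambda)\sum_t\E W_t\ge\sum_t\E r_t-HN$. Substituting this into the sum of \eqref{eq:one} gives
\[
\Reg\le\sum_t\E V(B_t)-(1+\lambda H)\sum_t\E r_t+\frac TN+H^2N=HA+\frac TN+H^2N .
\]
By the choice of $N$, the last two terms total at most $2H\sqrt T+H^2$. \qed

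\subsection{Proof of Theorem~\ref{thm:full}}
By Lemma~\ref{lem:dkw}, $\sum_{t\le T}\E\|\hat F_t-F\|\le1+\sum_{n=1}^{T-1}n^{-1/2}\le2\sqrt T$, and likewise for $G$. Lemma~\ref{lem:round} gives $A\le(4+2/H)\sqrt T$ if $G$ is known, and $A\le(8+2/H)\sqrt T$ otherwise. Now apply Lemma~\ref{lem:tel}. For the last claim, either $H^2\le H\sqrt T$ or $\Reg\le T\le H\sqrt T$. \qed

\begin{remark}
One may also include $v_t$ in $\hat G_t$, as line 7 of Algorithm 2 in \citet{ai} does. This moves $\hat G_t$ by at most $1/t$. By \eqref{eq:G} it moves $U_{k_t-1}$ by at most $H/t$, and hence $\hat h_{U_{k_t-1}}$ by at most $2\lambda H/t$. The regret bound grows by at most $2\lambda H^2(1+\ln T)$ and still implies their Theorem 3.6.
\end{remark}

\section{Omitted Proofs in Section~\ref{sec:cens}}
We use optional skipping \citep{doob}. If a rule selects terms of an i.i.d.\ sequence, deciding on each before it is drawn, then the selected terms are i.i.d.\ with the same law. A finite selection is extended by fresh samples.

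\subsection{Proof of Lemma~\ref{lem:band}}
Fix an ordinary round $t$ and write $L=L_t$ and $n=n_t$. Let $k\in[\sqrt t/2,\sqrt t]$ be the number of earlier probes. Let $\mathcal E_t$ be the event that $F$ is plausible and that $F(b)-F(\lfloor b\rfloor)\le L/\sqrt t$ for all $b$. On this event $\underline F_t\le F\le\overline F_t$.

\emph{Probability.} Condition on the probe prices, which fixes the grid. For each grid point $x$, the prices in successive ordinary rounds with $b_s\le x$ are i.i.d.\ with law $F$. Apply Lemma~\ref{lem:oka} to at most $3t$ pairs $x<y$ and to the sample sizes $1\le j<t$, with $c^2=L/(j+1)$. For $j=0$, \eqref{eq:plausible} is automatic. So $F$ is implausible with probability at most $6t^2e^{-L/2}$.

Next generate the probe prices as $F$-quantiles of $k$ uniform points of $[0,1]$. Then $F(b)-F(\lfloor b\rfloor)$ is at most the largest of the $k+1$ gaps that these points leave. Each gap exceeds $L/\sqrt t$ with probability at most $e^{-kL/\sqrt t}\le e^{-L/2}$. Altogether $\Pr(\mathcal E_t^c)\le8t^2e^{-L/2}\le\delta/(2t^2)$.

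\emph{Width.} Assume $\mathcal E_t$, let $f$ be plausible, and let $x$ be a grid point. Form a chain $x=x_0<\dots<x_J=1$, where $x_{i+1}$ is the first grid point with $n(x_{i+1})\ge2n(x_i)$, or $1$ if there is none. Then $J\le1+\log_2t\le L$ and $\sum_{i<J}1/n(x_i)\le2/n(x)$. Put $p_i=F(x_{i+1})-F(x_i)$. All past bids are grid points, so the left limit $n(z-)$ is less than $2n(x_i)$ for $z\in(x_i,x_{i+1}]$. Thus
\[
\sum_{i<J}\frac{p_i}{n(x_i)}\le2\sigma_t(x),\qquad\text{where}\quad\sigma_t(x)=\int_{(x,1]}\frac{dF(z)}{n_t(z-)} .
\]
Both $f$ and $F$ satisfy \eqref{eq:plausible}, and $f(1)=F(1)$. Summing along the chain and using Cauchy--Schwarz,
\[
|f(x)-F(x)|\le\sum_{i<J}\Bigl(4\sqrt{\frac{Lp_i}{n(x_i)}}+\frac{4L}{n(x_i)}\Bigr)\le6L\sqrt{\sigma_t(x)}+\frac{8L}{n(x)} .
\]
The right side is nonincreasing in $x$, so $w_t\le L\bigl(t^{-1/2}+12\sqrt{\sigma_t(b_t)}+16/n_t(b_t)\bigr)$.

\emph{Summation.} Each ordinary round with $b_t<z$ raises $n_t(z-)$ by one. Summing over ordinary rounds inside the integral gives $\sum_t\sigma_t(b_t)\le1+\ln T$, and so $\sum_t\sqrt{\sigma_t(b_t)}\le\sqrt{T(1+\ln T)}$. In the same way, each of the at most $\sqrt T+2$ grid points contributes at most $1+\ln T$ to $\sum_t1/n_t(b_t)$. \qed

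\subsection{Proof of Theorem~\ref{thm:cens}}
The lowest planned bid is a grid point, so Lemma~\ref{lem:band} applies. Probes contribute at most $\sqrt T$ to $A$. In an ordinary round, $\|(F-\overline F_t)^+\|+|\overline F_t(b_t)-F(b_t)|$ is at most $w_t$ on $\mathcal E_t$, and at most $2$ otherwise. The other two terms of Lemma~\ref{lem:round} total at most $6\sqrt T$ in expectation, as before. Hence $A\le O(\sqrt T\ln^2(2T))$. Apply Lemma~\ref{lem:tel}, and absorb $H^2$ as in Theorem~\ref{thm:full}. \qed

\section{Omitted Proofs in Section~\ref{sec:sep}}

\subsection{Proofs of Example~\ref{exa} and Proposition~\ref{prop:neg}}\label{app:neg}
In each instance below all values are $1$, and the lowest possible price $a>0$ maximizes $R(1,\cdot)$. It is then optimal to bid $a$ while it is affordable. Indeed, a higher bid earns no more in expectation and costs at least as much, and a lower bid only postpones wins. We take this strategy as $\pi^*$.

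\emph{The example.} The benchmark earns $T/2$ in expectation, and no bid earns more than $1/2$ in expectation. While $B_t\ge k_T$, the budget does not bind in the dynamic program, so Algorithm~\ref{alg:full} maximizes $(1-b)\hat F_t(b)$. Run this rule with no budget. It bids $1/2$ if $\hat F_t(1/4)<2/3$, and $1/4$ if $\hat F_t(1/4)>2/3$. By the central limit theorem, its expected payment tends to $\frac12\cdot\frac12+\frac12\cdot\frac16=\frac13$.

Its total payment in the first $0.9T$ rounds thus has mean $(0.3+o(1))T$ and is at most $0.45T$. So it exceeds $T/4$ with probability at least $1/4-o(1)$. On that event Algorithm~\ref{alg:full} enters the last $0.1T$ rounds with a budget below $k_T=O(\ln T)$, and wins only $O(\ln T)$ of them. Hence $\Sep\ge T/80-o(T)$.

\emph{The proposition.} Suppose the worst-case regret is $o(T)$. If all prices are $3/4$ and $B=T=n$, the benchmark earns $n/4$. So for some $n$, the algorithm with budget $n$ has a positive probability of winning one of the first $n$ rounds when all their prices are $3/4$.

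Fix this $B=n$. For a large integer $\ell$ let $T=4\ell$, and let the price be $a=n/\ell$ or $3/4$ with equal probability. The benchmark wins $\min\{\ell,\mathrm{Bin}(4\ell,1/2)\}$ rounds, which has mean $\ell-o(1)$, and it earns $1-a$ from each. The algorithm wins at most $\ell$ rounds and earns at most $1-a$ from each. With a probability bounded below independently of $\ell$, it pays at least $3/4$ in some round, and then it wins at most $1+\ell-3\ell/(4n)$ rounds. Hence $\Sep=\Omega(\ell)=\Omega(T)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}
We show that in most rounds $\pi^*$ nearly maximizes immediate utility, and that on those rounds the learner's budget stays ahead. Let $X_t$ and $b_t^*$ be the budget and bid of $\pi^*$. Let $V_t(x)$ be the optimal discounted value from round $t$ with budget $x$. Put $K=2+\lceil H\ln T\rceil$, so that $\lambda^K\le1/T$, and define
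\[
g_t=\bigl(F(b_t^*)-F(X_t/(2K))\bigr)^+,\qquad d_t=V_{t+1}(X_t)-V_{t+1}(X_t/2)\ge0 .
\]

\emph{Step 1: large bids gain little.} The function $\phi=\ln(F+1/T)$ defines a Stieltjes measure $\mu$ on $(0,\infty)$ of mass at most $\ln(T+1)$. For $c<b$,
\[
F(b)-F(c)=(F(b)+1/T)\bigl(1-e^{\phi(c)-\phi(b)}\bigr)\le1/T+F(b)\,\mu\bigl((c,b]\bigr).
\]
Let $I_t=(X_t/(2K),X_t]$, and call $t$ a \emph{large win} if $b_t^*\in I_t$ and $b_t^*\ge m_t$. The display gives $\E g_t\le1/T+\E[\mu(I_t)\one_{\{t\text{ is a large win}\}}]$. A large win multiplies the budget by at most $1-1/(2K)$. So any point lies in $I_t$ for at most $\lceil2K\ln(2K)\rceil$ large wins $t$, and
\[
\E\sum_{t\le T}g_t\le\Gamma:=1+\lceil2K\ln(2K)\rceil\ln(T+1)=\widetilde O(H).
\]

\emph{Step 2: half the budget is usually enough.} Let $j=\min\{K,T-t\}$. A buyer who starts round $t+1$ with budget $X_t/2$ can simulate the first $j$ rounds of $\pi^*$ started at $(t,X_t)$, capping each bid at $X_t/(2K)$. Using $V_{t+1}\le V_t$, inequality \eqref{eq:cap}, and $X_s\le X_t$ for $s\ge t$, we get
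\[
d_t\le\E_t\sum_{s=t}^T\lambda^{s-t}g_s+H\lambda^j,\qquad\text{hence}\qquad\E\sum_{t\le T}d_t\le H(\Gamma+1+H).
\]
Call $t\le T$ \emph{bad} if $d_t>H/\sqrt T$. Call all other rounds, including those after $T$, \emph{good}. The expected number of bad rounds is at most $(\Gamma+1+H)\sqrt T$. A bid $b\le X_t/2$ leaves at least $X_t/2$, so in a good round $t\le T$ the Bellman optimality of $b_t^*$ gives
\begin{equation}\label{eq:good}
R(v_t,b_t^*)\ge R(v_t,b)-H/\sqrt T\qquad\text{for all bids }b\le X_t/2 .
\end{equation}

\emph{Step 3: the thrifty bid.} The lowest bid passing \eqref{eq:test} is a grid point, so Lemma~\ref{lem:band} applies. With probability at least $1-\delta$, its events hold in all the learner's ordinary rounds. Assume this, and consider such a round $i$ with value $v$. Let $b^\circ$ maximize $R(v,\cdot)$ on $[0,c_i]$. It exists by upper semicontinuity, and it is also best among all bids up to $B_i/3$. Any $b\le c_i$ with $R(v,b)\ge R(v,b^\circ)-H/\sqrt i$ passes \eqref{eq:test}. Since $b_i\le c_i$, every bid $b$ satisfies
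\begin{equation}\label{eq:low}
R(v,b)\ge R(v,b^\circ)-H/\sqrt i\quad\Longrightarrow\quad b_i\le b .
\end{equation}
In particular $b_i\le b^\circ$, so the band has width at most $w_i$ at both bids. Now \eqref{eq:test} yields
\begin{equation}\label{eq:near}
R(v,b_i)\ge R(v,b^\circ)-H/\sqrt i-2w_i .
\end{equation}

\emph{Step 4: coupling.} Feed the learner only the pairs $(v_t,m_t)$ from good rounds. Whether a round is good is known before it starts, so by optional skipping her input has the correct law. Suppose her round $i$ is the good round $t\le T$. We claim that $B_i\ge X_t$.

This holds at the start, and it is preserved by bad rounds and by probes. In any other round there are two cases. If $B_i\ge\frac32X_t$, then $B_{i+1}\ge\frac23B_i\ge X_t\ge X_{t+1}$. Otherwise $b^\circ\le B_i/3<X_t/2$, so \eqref{eq:good} and \eqref{eq:low} give $b_i\le b_t^*$, and the learner pays no more than $\pi^*$. This proves the claim.

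It follows that $X_t/(2K)\le B_i/3$. By \eqref{eq:cap} and \eqref{eq:near}, unless $i$ is a probe,
\[
R(v_t,b_t^*)-R(v_t,b_i)\le g_t+H/\sqrt i+2w_i .
\]
Each probe and each bad round adds at most $1$ to the regret. The learner's rounds that are not matched to any $t\le T$ have $R\ge0$, because she never bids above her value. Adding the failure event of Step 3, we conclude that
\[
\Sep\le\delta T+(\Gamma+2+3H)\sqrt T+\Gamma+O\bigl(L_T\sqrt T\ln(2T)\bigr),
\]
which is $\delta T+\widetilde O(H\sqrt T)$. \qed

\end{document}
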